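# Sharp detection boundaries for a dense subhypergraph from superlogarithmic codegrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for a dense subhypergraph on $n$ vertices in a random $m$-uniform hypergraph on $N$ vertices, when only the number of edges through each set of $j<m$ vertices is recorded. For $j=2$ this is the weighted graph projection. We assume that these codegrees have mean much larger than $\log N$, that $\log N\ll n\ll N$, and that the background edge probability is bounded away from one. For all fixed $2\le j<m$ we find the detection boundary, with the exact constant in its scan part, for both known and unknown edge probabilities. For $j=1$ we find it when the probabilities are known and $n$ is a power of $N$. For example, a clique planted in a 3-uniform hypergraph of density $1/2$ becomes detectable at size $(6\log_2N)^{1/2}$, whereas the threshold for its graph projection is $(\frac83N\log N)^{1/3}$. The lower bounds rest on a total variation bound between the projections of two random hypergraphs with equal expected codegrees.

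## 1. Introduction

Let $A=(A_e)$ be the adjacency tensor of a random $m$-uniform hypergraph on $[N]=\{1,\dots,N\}$. Its entries are independent Bernoulli variables indexed by the $m$-subsets $e$ of $[N]$. Given $0<p_0<p_1\le1$ and $\delta=p_1-p_0$, the dense subhypergraph problem is to test
$$H_0:\ \mathbb EA_e=p_0\qquad\text{vs.}\qquad H_1:\ \mathbb EA_e=p_0+\delta\,1\{e\subset S\}\ \text{ for some }S\text{ with }|S|=n.\tag{1}$$
The case $p_1=1$ is the hypergraphic planted clique (HPC). Arias-Castro and Verzelen [2] found the detection boundary for dense graphs. Yuan and Shang [21] treated general $m$ and stressed how differently hypergraphs behave. However, higher-order data are often stored only as pairwise counts. We ask how much of the evidence in the hypergraph survives in such a summary.

For a vector $u$ indexed by $m$-sets and a set $f$ of $r$ vertices, put $(\partial_ru)(f)=\sum_{e\supset f}u_e$. We observe only the *$j$-projection*
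$$Y=\partial_jA,\qquad 1\le j<m,$$
with $m$ and $j$ fixed. It is the degree sequence when $j=1$ and the co-occurrence matrix when $j=2$. The loose and tight 2-path statistics of [21] are functions of $\partial_1A$ and $\partial_{m-1}A$, respectively.

For $j=2$, Alaluusua and Vinay Kumar [1] showed that a spectral test detects an HPC of size $C\sqrt N$, and they raised the question of the limits of inference from $Y$. To our knowledge, the best information-theoretic lower bound has been the one for the whole tensor [21], of order $(\log N)^{1/(m-1)}$ at fixed $p_0$. The obstacle is that the entries of $Y$ are dependent and its likelihood has no usable closed form.

In this paper we determine the boundary when the codegrees are large. A test $T$ is a function of $Y$ with values in $\{0,1\}$, and its risk is
$$\gamma_N(T)=\mathbb P_0(T=1)+\max_{|S|=n}\mathbb P_S(T=0),$$
where $\mathbb P_0$ and $\mathbb P_S$ are the laws of $Y$ under (1). It is *asymptotically powerful* if $\gamma_N(T)\to0$ and *asymptotically powerless* if $\liminf\gamma_N(T)\ge1$. As in [20], a statistic is called powerful if rejecting above suitable critical values gives a powerful test. Our standing conditions are
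$$\log N\ll n\ll N,\qquad N^{m-j}p_0\gg\log N,\qquad \limsup p_0<1.\tag{2}$$
The boundary involves the quantity
$$I_j=\frac{\delta^2}{2p_0(1-p_0)}\cdot\frac{n^{m-1}}{j!\,(m-j)!\,\log(N/n)}\Big(\frac nN\Big)^{m-j}.\tag{3}$$

We first take $p_0$ and $p_1$ to be known. The boundary is then attained by the hypergraphic total degree test (HTDT) together with a projected scan test (PST). Table 1 lists the results for $j\ge2$, with $n_*$ defined in (4). The case $j=1$ has a boundary of another form (Theorem 3.4).

| Setting | Condition | Detectability | Powerful test |
|---|---|---|---|
| $p_1=1$, $p_0$ fixed | $n\le(1-\epsilon)n_*$ | Undetectable | None |
| | $n\ge(1+\epsilon)n_*$ | Detectable | PST |
| (2) holds | $\delta/\sqrt{p_0}\ll(N/n^2)^{m/2}$ and $\limsup I_j<1$ | Undetectable | None |
| | $\delta/\sqrt{p_0}\gg(N/n^2)^{m/2}$ | Detectable | HTDT |
| | $\liminf I_j>1$ | Detectable | PST |

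*Table 1. Testing from the $j$-projection, $2\le j<m$, with known $p_0,p_1$.*

We then let the probabilities be unknown. The scan constant is unchanged, and the hypergraphic loose 2-path test (HL2-PT) replaces the HTDT. See Table 2.

| Condition | Detectability | Powerful test |
|---|---|---|
| $\delta/\sqrt{p_0}\ll(N/n^2)^{(2m-1)/4}$ and $\limsup I_j<1$ | Undetectable | None |
| $\delta/\sqrt{p_0}\gg(N/n^2)^{(2m-1)/4}$ | Detectable | HL2-PT |
| $\liminf I_j>1$ | Detectable | Plug-in PST |

*Table 2. Testing from the $j$-projection, $2\le j<m$, under (2) with unknown $p_0,p_1$.*

These results measure the cost of projecting. When $p_1/p_0\to1$, the scan boundary of [21] for the whole tensor is $I_m=1$. Since $I_j=\binom mj(n/N)^{m-j}I_m$, the projection keeps only the fraction $\binom mj(n/N)^{m-j}$ of that signal. For known fixed $p_0$ and $n=N^a$, projecting therefore costs a power of $N$ exactly when $a<m/(m+1)$. If $a>j/(j+1)$, the whole projection gives no better rate than the total number of edges.

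Several lines of work are related.

- Bresler, Guo, Polyanskiy and Yao [4, 5] found when a random hypergraph can be reconstructed from its graph projection. For the weighted projection the threshold is at average degree $N^{(m-1)/(m+1)}$, which is sparser than (2) allows. We do not treat mean codegrees of order $\log N$ or smaller.
- Gaudio and Joshi [10] studied community recovery from the co-occurrence matrix.
- Enumeration formulas are known for degree sequences [12] and for constant codegrees [15]. We do not use them.
- With complete observations, sparse graphs are treated in [20] and low-degree computational thresholds in [7, 9].

## 2. Detection of HPC from the projection

Fix $p_0\in(0,1)$ and let $p_1=1$. For $D\subset[N]$ put $Y_D=\sum_{f\subset D,\,|f|=j}Y_f$. The PST of size $k$ rejects for large values of $\max_{|D|=k}Y_D$. Define
$$n_*=\left[\frac{2(m-1)\,j!\,(m-j)!}{2m-j-1}\cdot\frac{p_0}{1-p_0}\,N^{m-j}\log N\right]^{\frac1{2m-j-1}}.\tag{4}$$

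**Theorem 2.1.** *Let $2\le j<m$ and $p_1=1$, and fix $p_0,\epsilon\in(0,1)$.*

*(I) If $n\le(1-\epsilon)n_*$, every test based on $Y$ is asymptotically powerless.*

*(II) If $n\ge(1+\epsilon)n_*$, the PST of size $\lceil(1+\epsilon)n_*\rceil$ is asymptotically powerful.*

With the whole tensor, the threshold is $(m!\log_{1/p_0}N)^{1/(m-1)}$ [3, 21]. Discarding a single order of interaction already raises it to order $(N\log N)^{1/m}$. For the graph projection, $n_*$ has order $(N^{m-2}\log N)^{1/(2m-3)}$, which is polynomially smaller than the spectral scale $\sqrt N$ of [1].

## 3. Detection from the projection with known $p_0$ and $p_1$

Write $a^{(k)}=\binom ak$ and set
$$q=(N-j)^{(m-j)}p_0,\qquad\sigma^2=q(1-p_0),\qquad\mu=(n-j)^{(m-j)}\delta,\qquad\theta=\mu^2/\sigma^2.\tag{5}$$
Under $H_0$, each $Y_f$ has mean $q$ and variance $\sigma^2$. Under $H_1$, its mean increases by $\mu$ if $f\subset S$.

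For a vector $\nu$ of edge probabilities, let $Q_\nu$ be the law of the hypergraph with independent edges, and let $P_\nu$ be the law of its $j$-projection. We write $\|\cdot\|$ for the Euclidean norm and square vectors entrywise. Our main tool bounds how far $P_\nu$ can move while the mean $\partial_j\nu$ stays fixed.

**Theorem 3.1.** *Let $1\le j<m$ and $\eta\in(0,1)$. There is $C=C(m,\eta)$ with the following property. Let $N\ge C$, $p_0\le1-\eta$ and $q\ge C\log N$. Suppose that $\partial_j\nu=\partial_j\nu'$. Suppose also that, for some set $R$ of at least $\eta N$ vertices, $\nu_e=\nu'_e=p_0$ whenever $e$ meets $R$. Then*
$$\mathrm{TV}(P_\nu,P_{\nu'})\le\frac Cq\left(\sum_{r=j+1}^m\|\partial_r(\nu-\nu')\|+\big\|\partial_j\big[(\nu-p_0)^2+(\nu'-p_0)^2\big]\big\|\right).\tag{6}$$

The entries of $\nu$ and $\nu'$ on edges avoiding $R$ are otherwise arbitrary in $[0,1]$. The bound can tend to zero while $Q_\nu$ and $Q_{\nu'}$ become mutually singular.

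We use (6) to replace the planted subhypergraph by a diffuse perturbation with the same expected codegrees. That perturbation is hard to detect even from the whole tensor, which gives the lower bound.

**Theorem 3.2.** *Let $2\le j<m$ and assume (2). Every test based on $Y$ is asymptotically powerless if*
$$\frac{\delta}{\sqrt{p_0}}\Big(\frac{n^2}N\Big)^{m/2}\to0\qquad\text{and}\qquad\limsup I_j<1.$$

Two statistics match these conditions. The HTDT uses $\sum_eA_e=\sum_fY_f/m^{(j)}$. The PST uses
$$\mathcal T_1=\frac{\max_{|D|=n}Y_D-n^{(j)}q}{\sigma\sqrt{2n^{(j)}\,n\log(N/n)}}.$$

**Theorem 3.3.** *Let $2\le j<m$ and assume (2).*

*(I) The HTDT is asymptotically powerful if $\frac{\delta}{\sqrt{p_0}}(n^2/N)^{m/2}\to\infty$.*

*(II) The PST is asymptotically powerful if $\liminf I_j>1$.*

Part (I) is the total degree bound of [2, 21].

For the degree sequence, the scan condition gives way to the sparse mixture boundary of Ingster [13] and Donoho and Jin [8]:
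$$\rho^*(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta\le\frac34,\\[2pt](1-\sqrt{1-\beta})^2,&\frac34<\beta<1.\end{cases}$$
This curve also arises in the $\beta$-model for graphs [18].

**Theorem 3.4.** *Let $j=1<m$, assume (2), and let $n=\lfloor N^{1-\beta}\rfloor$ with $\beta\in(0,1)$ fixed.*

*(I) Let $\beta\le1/2$. If $\frac{\delta}{\sqrt{p_0}}(n^2/N)^{m/2}$ tends to zero, every test based on $Y$ is asymptotically powerless. If it tends to infinity, the HTDT is asymptotically powerful.*

*(II) Let $\beta>1/2$. If $\limsup\theta/(2\log N)<\rho^*(\beta)$, every test based on $Y$ is asymptotically powerless. If $\liminf\theta/(2\log N)>\rho^*(\beta)$, the number of degrees above a suitable level is asymptotically powerful.*

## 4. Detection from the projection with unknown $p_0$ and $p_1$

We keep $p_0$ for the background rate under the alternative. The null rate now ranges over $\mathcal C_0=[p_0/2,(1+p_0)/2]$, and the risk is
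$$\gamma_N^*(T)=\sup_{p\in\mathcal C_0}P_p(T=1)+\max_{|S|=n}\mathbb P_S(T=0).$$
In this section, powerful and powerless refer to $\gamma_N^*$.

**Theorem 4.1.** *Let $2\le j<m$ and assume (2). Every test based on $Y$ is asymptotically powerless if*
$$\frac{\delta}{\sqrt{p_0}}\Big(\frac{n^2}N\Big)^{(2m-1)/4}\to0\qquad\text{and}\qquad\limsup I_j<1.$$

Let $\hat p$ be the observed edge density, $d=\partial_1A$ the degree vector, and $\hat d$ the average degree. All three are functions of $Y$. The plug-in PST uses $\hat{\mathcal T}_1$, obtained from $\mathcal T_1$ by substituting $\hat p$ for $p_0$. We use the HL2-PT of [2, 21] in the form
$$\mathcal T_2=\frac{\sum_i(d_i-\hat d)^2-(N-m)\hat d(1-\hat p)}{\sqrt N\,\hat d}.$$
Neither statistic involves $p_0$ or $p_1$.

**Theorem 4.2.** *Let $2\le j<m$ and assume (2).*

*(I) The plug-in PST is asymptotically powerful if $\liminf I_j>1$.*

*(II) The HL2-PT is asymptotically powerful if $\frac{\delta}{\sqrt{p_0}}(n^2/N)^{(2m-1)/4}\to\infty$.*

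The exponent $(2m-1)/4$ occurs in [21] as part of a sufficient condition. Theorem 4.1 of the January 2021 version of [21] states a lower bound with exponent $(m+1)/4$, and that statement needs correction when $m\ge3$ and $n^2\gg N$. For instance, $m=3$, $p_0=1/2$, $n=\lfloor N^{0.9}\rfloor$ and $\delta=N^{-0.95}$ satisfy its hypotheses, yet part (II) gives a powerful test.

## 5. Proofs

Write $p=p_0$, $x=n^2/N$ and $\Lambda=\log(N/n)$. Positive constants $c,C$ do not depend on $N$. Under (2),
$$\theta\asymp\frac{\delta^2}p\,x^{m-j},\qquad I_j\sim\frac{\theta\,n^{(j)}}{2n\Lambda}.\tag{7}$$
We repeatedly use the fact that, by independence,
$$\mathbb E_{Q_\omega}\Big[\frac{dQ_\nu}{dQ_\omega}\frac{dQ_{\nu'}}{dQ_\omega}\Big]=\prod_e\Big(1+\frac{(\nu_e-\omega_e)(\nu'_e-\omega_e)}{\omega_e(1-\omega_e)}\Big)\le\exp\sum_e\frac{(\nu_e-\omega_e)(\nu'_e-\omega_e)}{\omega_e(1-\omega_e)}.\tag{8}$$

**Proof of Theorem 2.1.** We use Theorems 3.2 and 3.3 and Lemma 5.3, all proved below. The quantity $I_j$ increases with $n$. Since $\log(N/n_*)\sim\frac{m-1}{2m-j-1}\log N$, it tends to $t^{2m-j-1}$ when $n\sim tn_*$. Also $n_*^2=o(N)$, because $j\ge2$. Hence Theorem 3.2 gives (I) when $n\ge\log^2N$.

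If $m\le n<\log^2N$, the vector $\nu^S$ of (14) satisfies $\|\nu^S-p\|^2\le Cn^{2m}/N$, so $\mathrm{TV}(Q_{\nu^S},Q_p)\to0$ by (8). By (15), $\mathrm{TV}(\mathbb P_S,P_{\nu^S})\le Cn^m/N\to0$. The case $n<m$ is trivial, and passing to subsequences completes (I).

Theorem 3.3 gives (II) for $n=\lceil(1+\epsilon)n_*\rceil$. Enlarging the clique only increases the scan statistic. ∎

Two lemmas precede the proof of Theorem 3.1. The first concerns the null designs, or trades, of Graver and Jurkat [11]. Let $\mathbf 1_e$ be the unit vector of the edge $e$. Take $r$ disjoint pairs of vertices $(u_i,u_i')$ and a set $B$ of $m-r$ further vertices. The associated *trade of order $r$* is $\tau=\sum\pm\mathbf 1_e$, summed over the $2^r$ edges made of $B$ and one vertex from each pair. The sign is $-1$ to the number of primed vertices.

**Lemma 5.1.** *(i) A trade of order $r$ has $\partial_k\tau=0$ for $k<r$, and $\|\partial_k\tau\|^2=2^r\binom{m-r}{k-r}$ for $k\ge r$.*

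*(ii) Let $\phi$ map $e$ injectively into its complement, and put $e_J=J\cup\phi(e\setminus J)$ for $J\subset e$. Then*
$$\partial_j\mathbf 1_e=\sum_{J\subset e,\ |J|\le j}c_{|J|}\,\partial_j\mathbf 1_{e_J},\qquad c_k=\sum_{r=k}^j(-1)^{r-k}\binom{m-k}{r-k}.$$
*In particular, $c_j=1$.*

*Proof.* (i) If $f$ misses a pair, swapping that pair cancels all terms of $(\partial_k\tau)(f)$. Otherwise the value is zero unless $f$ consists of one vertex from each pair and $k-r$ vertices of $B$, in which case it is $\pm1$.

(ii) For $I\subset e$, the vector $\tau_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\mathbf 1_{e_J}$ is a trade of order $|I|$. Möbius inversion gives $\mathbf 1_e=\sum_{I\subset e}\tau_I$. Apply $\partial_j$, drop the terms with $|I|>j$, and collect coefficients. ∎

Now assume the hypotheses of Theorem 3.1. Choose disjoint sets $R_1,R_2\subset R$ of size $\lfloor\eta N/2\rfloor$ and put $U=[N]\setminus R_1$. Let $\mathcal O_1$ be the set of edges meeting $R_1$, and $\mathcal O_2$ the set of edges inside $U$ that meet $R_2$.

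We work with finitely supported signed measures on $\mathbb Z^{N^{(j)}}$, multiplied by convolution. Their $\ell^1$ norm is written $\|\cdot\|_1$. Let $G_e$ be the unit mass at $\partial_j\mathbf 1_e$, and let $\Delta_e=G_e-1$. Then $P_\nu=\prod_e(1+\nu_e\Delta_e)$, and Lemma 5.1(ii) reads
$$G_e=\prod_{|J|\le j}G_{e_J}^{\,c_{|J|}}.\tag{9}$$
Put
$$M=\prod_{e\in\mathcal O_1}(1+p\Delta_e),\qquad\widetilde M=\prod_{e\in\mathcal O_2}(1+p\Delta_e).$$

Let $m_0=2^m+\sum_{k\le j}\binom mk|c_k|$. A *shift* is a product of at most $m_0$ factors $G_e^{\pm1}$ with $e\subset U$. Let $\mathcal S$ be the set of products of at most $m_0+2$ such factors, so $|\mathcal S|\le N^C$. Define
$$M^*=\frac12M+\frac1{2|\mathcal S|}\sum_{G\in\mathcal S}GM,\qquad\|\lambda\|_*^2=\sum_y\frac{\lambda(y)^2}{M^*(y)}.$$
This is a Hilbert norm on the signed measures carried by the support of $M^*$. It is invariant under permutations of $U$. Since $M^*$ is a probability measure, $\|\lambda\|_1\le\|\lambda\|_*$.

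The next lemma combines two classical ideas. Small entropy forces near-invariance under translation [14], and near-invariance lets one extract a binomial factor [16, 17]. An entropy comparison for projections also appears in [5].

**Lemma 5.2.** *If $G$ is a shift, $k\in\{1,2\}$ and $e_1,\dots,e_k\subset U$, then $\|G\Delta_{e_1}\cdots\Delta_{e_k}M\|_*\le Cq^{-k/2}$.*

*Proof.* Write the measure as $\lambda=M\prod_{l=1}^t\psi_l(F_l)$ with $t\le m_0+2$. Here each $F_l$ is some $G_e^{\pm1}$ with $e\subset U$. We have $\psi_l(z)=z-1$ for $k$ indices and $\psi_l(z)=z$ for the others.

*Step 1: entropy.* Let $q_0$ be a large constant and $s=\lfloor q/q_0\rfloor$. Colour the edges of $\mathcal O_1$ independently and uniformly with $ts$ colours. Let $X_e$ be independent $\mathrm{Bern}(p)$ variables. Given the colouring, let $M_i$ be the law of $Z=\sum_{e\text{ of colour }i}X_e\,\partial_j\mathbf 1_e$, so that $M=\prod_iM_i$.

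Fix $i$. For $e\in\mathcal O_1$, let $M_{i,e}$ be the law of the same sum with $e$ omitted, and let $\varepsilon_e=\mathrm{TV}(G_eM_{i,e},M_{i,e})$. This number does not depend on the colour of $e$, and it bounds $\mathrm{TV}(G_eM_i,M_i)$ from above.

If $e$ has colour $i$, Pinsker's inequality gives
$$I(X_e;Z)\ge p\,\mathrm{KL}(G_eM_{i,e}\,\|\,M_i)\ge2p(1-p)^2\varepsilon_e^2.$$
As the $X_e$ are independent, these mutual informations sum to at most the entropy of $Z$. A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$. Applying this to each coordinate of $Z$ and averaging over the colouring, we get
$$\frac{2p(1-p)^2}{ts}\sum_{e\in\mathcal O_1}\mathbb E\varepsilon_e^2\le N^{(j)}\Big(1+\log\Big(1+\frac q{ts}\Big)\Big).$$
By symmetry, $\mathbb E\varepsilon_e^2$ depends only on $|e\cap R_1|$, and each value of $|e\cap R_1|$ is taken by at least $cN^m$ edges. Hence $\mathbb E\varepsilon_e^2\le C(\log q_0)/q_0$.

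Using (9) with $\phi(e)\subset R_1$, each $F_l$ is a product of at most $m_0$ factors $G_{e'}^{\pm1}$ with $e'\in\mathcal O_1$. By the triangle inequality, we can fix $q_0$ so that $\mathbb E\,\mathrm{TV}(F_lM_i,M_i)\le1/(2t)$ for all $l$ and $i$.

*Step 2: binomial factors.* Split the colours into $t$ groups of size $s$. Fix a colouring for which
$$\sum_l\ \sum_{i\text{ in group }l}\mathrm{TV}(F_lM_i,M_i)\le s/2.$$
For $i$ in group $l$, let $\vartheta_i=\min(M_i,F_l^{-1}M_i)$. It has mass $1-\mathrm{TV}(F_lM_i,M_i)$, and
$$M_i=\tfrac12(1+F_l)\vartheta_i+\vartheta_i'\qquad\text{with }\vartheta'_i\ge0.$$

Expand $\prod_iM_i$. The masses of the terms are those of independent choices, in which each group selects the first summand at least $s/2$ times on average. Let $\kappa=\lfloor s/4\rfloor\asymp q$ and $\mathsf b(z)=((1+z)/2)^\kappa=\sum_a\mathsf b_az^a$. Hoeffding's inequality yields nonnegative measures $M',M''$ with
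$$M=M'\prod_{l=1}^t\mathsf b(F_l)+M'',\qquad\|M''\|_1\le t\exp(-s/8).\tag{10}$$

*Step 3: the norm.* We have
$$\psi_l(z)\mathsf b(z)=\sum_{a=0}^\kappa\mathsf b_ah_l(a)z^a+2^{-\kappa}z^{\kappa+1},\qquad h_l(a)=\psi_l\Big(\frac a{\kappa+1-a}\Big).$$
If $\psi_l(z)=z-1$, then $\sum_a\mathsf b_ah_l(a)^2\le C/\kappa$. Indeed, $|h_l(a)|\le4|2a-\kappa-1|/\kappa$ for $a\le3\kappa/4$, while the remaining $a$ have total weight at most $\exp(-\kappa/8)$ and $|h_l(a)|\le\kappa$. It follows that the same sum is at most $C$ if $\psi_l(z)=z$.

Put $\lambda'=M'\prod_l\sum_a\mathsf b_ah_l(a)F_l^a$. Then $\|\lambda-\lambda'\|_1\le C\exp(-cq)$. Since $M'\prod_l\mathsf b(F_l)\le M\le2M^*$, the Cauchy–Schwarz inequality at each point gives
$$\|\lambda'\|_*^2\le2\prod_l\sum_a\mathsf b_ah_l(a)^2\le Cq^{-k}.$$
Finally, $\lambda$ is a signed sum of at most four measures $G'M$ with $G'\in\mathcal S$, so $|\lambda|\le8|\mathcal S|M^*$. Therefore
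$$\|\lambda\|_*^2\le\|\lambda\|_*\|\lambda'\|_*+8|\mathcal S|\,\|\lambda-\lambda'\|_1.$$
The last term is at most $q^{-2}$ once $q/\log N$ exceeds a large constant. ∎

**Proof of Theorem 3.1.** Let $v=\nu-\nu'$ and $\nu^t=\nu'+tv$ for $0\le t\le1$. The vector $v$ is supported on edges avoiding $R$, and $\partial_rv=0$ for all $r\le j$. For $e\subset U$ put
$$\rho_e=\Delta_eM,\qquad\zeta_e=G_e^{-1}\Delta_e^2M.$$
By Lemma 5.2, $\|\zeta_e\|_*\le C/q$.

*Step 1: differentiation.* For $e\notin\mathcal O_1\cup\mathcal O_2$, let $X_e\sim\mathrm{Bern}(\nu_e^t)$ be independent, and put $G^X=\prod_eG_e^{X_e}$. Then
$$\frac d{dt}P_{\nu^t}=\mathbb E\Big[G^X\sum_ev_e\Delta_eG_e^{-X_e}\Big]M\widetilde M.$$
Note that $\Delta_eG_e^{-X_e}M=\rho_e-X_e\zeta_e$. Write $X_e=p+(\nu_e^t-p)+(X_e-\nu_e^t)$ and set $w_e=v_e(\nu_e^t-p)$. By independence,
$$\mathbb E\Big\|\sum_ev_e(X_e-\nu^t_e)\zeta_e\Big\|_*^2\le C\|v\|^2/q^2.$$
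Convolution with a probability measure does not increase $\|\cdot\|_1$, so
$$\Big\|\frac d{dt}P_{\nu^t}\Big\|_1\le\Big\|\sum_ev_e\rho_e\Big\|_*+\Big\|\sum_ev_e\zeta_e\Big\|_*+\frac Cq\|v\|+\Big\|\widetilde M\sum_ew_e\zeta_e\Big\|_1.\tag{11}$$

*Step 2: the first two terms.* By permutation invariance, $\langle\rho_e,\rho_{e'}\rangle_*$ depends only on $|e\cap e'|$. Newton's interpolation formula writes it as $\sum_{r=0}^mb_r\binom{|e\cap e'|}r$. Hence, for every $u$ supported inside $U$,
$$\Big\|\sum_eu_e\rho_e\Big\|_*^2=\sum_{r=0}^mb_r\|\partial_ru\|^2.$$

Take a trade $\tau$ of order $r>j$ inside $U$. Since $\partial_j\tau=0$, the product of $G_e$ over its positive edges equals the product over its negative edges. Apply to both products the identity
$$\prod_iG_{e_i}=1+\sum_i\Delta_{e_i}+\sum_{i<i'}G_{e_1}\cdots G_{e_{i-1}}\Delta_{e_i}\Delta_{e_{i'}}.$$
This shows that $\sum_e\tau_e\rho_e$ is a signed sum of boundedly many terms $G\Delta_e\Delta_{e'}M$, with $G$ a shift. Lemmas 5.1 and 5.2 give
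$$0\le2^r\sum_{k\ge r}\binom{m-r}{k-r}b_k\le C/q^2.$$
Downward induction from $r=m$ yields $|b_r|\le C/q^2$ for every $r>j$.

The family $(\zeta_e)$ has an expansion of the same form. All its coefficients are $O(q^{-2})$, being finite differences of inner products of that size. As $\partial_rv=0$ for $r\le j$, we conclude that
$$\Big\|\sum_ev_e\rho_e\Big\|_*+\Big\|\sum_ev_e\zeta_e\Big\|_*\le\frac Cq\sum_{r>j}\|\partial_rv\|.\tag{12}$$

*Step 3: the last term.* For $e$ avoiding $R$, apply (9) with a uniformly random injection $\phi:e\to R_2$. Each $e_J$ lies in $\mathcal O_2$, because $|J|\le j<m$. Telescoping writes $\Delta_e$ as a sum of boundedly many terms $\pm G\Delta_{e_J}$, where $G$ has at most $m_0-2$ factors. Substitute this for one of the two factors $\Delta_e$ in $\zeta_e$. Averaging over $\phi$ and grouping by $e'=e_J$, we obtain
$$\sum_ew_e\zeta_e=\sum_{e'\in\mathcal O_2}\Delta_{e'}\lambda_{e'},$$
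where each $\lambda_{e'}$ is a linear combination of the measures $GG_e^{-1}\Delta_eM$.

Put $\lambda^+_{e'}=(1+p\Delta_{e'})\lambda_{e'}$, $J=e'\setminus R_2$ and $k=|J|$. Then $\lambda_{e'}=0$ if $k>j$. Otherwise, only edges $e\supset J$ contribute, and each has $e_J=e'$ with probability $1/|R_2|^{(m-k)}$. Lemma 5.2 gives
$$\|\lambda_{e'}^+\|_*\le Cq^{-1/2}N^{k-m}(\partial_k|w|)(J).$$
By Cauchy–Schwarz, $\|\partial_k|w|\|^2\le CN^{j-k}\|\partial_j|w|\|^2$ for $k\le j$. Thus
$$\sum_{e'}\|\lambda_{e'}^+\|_*^2\le\frac Cq\sum_{k\le j}N^{k-m}\|\partial_k|w|\|^2\le\frac CqN^{j-m}\|\partial_j|w|\|^2.$$

Now let $(X'_{e'})_{e'\in\mathcal O_2}$ be independent $\mathrm{Bern}(p)$ variables, and put $\chi_{e'}=(X'_{e'}-p)/(p(1-p))$. Conditioning on $X'_{e'}$ shows that $\Delta_{e'}\widetilde M=(1+p\Delta_{e'})\,\mathbb E[\chi_{e'}G^{X'}]$. The $\chi_{e'}$ are orthogonal, so
$$\Big\|\widetilde M\sum_ew_e\zeta_e\Big\|_1\le\mathbb E\Big\|\sum_{e'}\chi_{e'}\lambda^+_{e'}\Big\|_*\le\Big(\frac{\sum_{e'}\|\lambda^+_{e'}\|_*^2}{p(1-p)}\Big)^{1/2}\le\frac Cq\|\partial_j|w|\|.\tag{13}$$

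Finally, $|w|\le2[(\nu-p)^2+(\nu'-p)^2]$ and $v=\partial_mv$. Insert (12) and (13) into (11) and integrate over $t$. ∎

We next construct the diffuse alternative. Fix a small $\eta\in(0,1/4)$ with $p\le1-\eta$. Partition $[N]=V\cup R\cup W$ with $|V|=|R|=h=\lceil\eta N\rceil$. For $0\le k\le j$, say that $e$ has *type $k$* if $|e\cap V|=k$ and $e\setminus V\subset W$. For an $n$-subset $S$ of $V$, define
$$\nu^S_e=p+\delta g_k1\{e\cap V\subset S\}\ \text{ if $e$ has type }k,\qquad g_k=c_k\frac{(n-k)^{(m-k)}}{|W|^{(m-k)}},\tag{14}$$
and put $\nu_e^S=p$ on all other edges. We always have $\theta=O(\log N)$ when we use this vector. Then $\delta|g_k|/p\le C\sqrt{\theta/q}\to0$, so its entries are probabilities.

**Lemma 5.3.** *Suppose $q\gg\log N$, $m\le n=o(N)$ and $\theta=O(\log N)$. Then for large $N$,*
$$\mathrm{TV}(\mathbb P_S,P_{\nu^S})\le\frac Cq\big(\delta n^{m-(j+1)/2}+\delta^2n^{m-j/2}\big).\tag{15}$$
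*This tends to zero if $\theta n^{j-1}=O(\log N)$ and $n^{j/2}\gg\log N$.*

*Proof.* For a uniformly random injection $\phi:S\to W$, let
$$u^\phi=\sum_{e\subset S}\ \sum_{J\subset e,\ |J|\le j}c_{|J|}\mathbf 1_{e_J},\qquad u=\sum_{e\subset S}\mathbf 1_e.$$
Then $\nu^S=p+\delta\,\mathbb Eu^\phi$ and $\mathbb P_S=P_{p+\delta u}$. By Lemma 5.1, $\partial_ju^\phi=\partial_ju$.

Both $u$ and $u^\phi$ have bounded entries and are supported on the subsets of a set of $2n$ vertices. Hence $\|\partial_r|u|\|$ and $\|\partial_r|u^\phi|\|$ are at most $Cn^{m-r/2}$. Also $(\nu^S-p)^2\le C\delta^2\,\mathbb E|u^\phi|$. Theorem 3.1 now gives (15).

Since $\theta\asymp\delta^2n^{2(m-j)}/q$ and $m\ge j+1$, the right side of (15) is at most $C\sqrt{\theta n^{j-1}/q}+C\theta n^{j/2-1}$. ∎

Let $S$ be uniform among the $n$-subsets of $V$. Put $\bar\nu=\mathbb E_S\nu^S$ and $\pi_k=n^{(k)}/h^{(k)}$. On edges of type $k$, $\bar\nu$ equals $\bar p_k=p+\delta g_k\pi_k$. Define $a_k=|W|^{(m-k)}\delta^2g_k^2/(\bar p_k(1-\bar p_k))$. From (14),
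$$\|\bar\nu-p\|_\infty\le C\delta(n/N)^m,\qquad a_k\le C\theta x^{j-k},\qquad a_j\sim(1-2\eta)^{j-m}\theta.\tag{16}$$

Write $\bar{\mathbb E}$ for expectation under $Q_{\bar\nu}$, and let $L_S=dQ_{\nu^S}/dQ_{\bar\nu}$. For a $j$-set $f\subset S$, let $\ell_f$ be the factor of $L_S$ coming from the edges of type $j$ that contain $f$. This factor is the same for all $S\supset f$, and distinct $f$ give independent factors. As $\delta g_j=o(p)$, a second-order expansion for each edge gives, for fixed $s\in(1,2]$,
$$\bar{\mathbb E}\,\ell_f^s\le\exp\{(1+o(1))\,s(s-1)a_j/2\}.\tag{17}$$

Let $S'$ be an independent copy of $S$. Put $K=|S\cap S'|$ and $x_0=\mathbb EK=n^2/h\asymp x$. Since $\mathbb EK^{(k)}=n^{(k)}\pi_k\le x_0^k/k!$, we have
$$\mathbb E(1+t)^K\le\exp(tx_0)\quad(t\ge0),\qquad\mathbb P(K\ge k)\le(\mathrm ex_0/k)^k.\tag{18}$$
Moreover, (8) gives
$$\bar{\mathbb E}L_SL_{S'}\le\exp\Phi(K),\qquad\Phi(K)=\sum_{k=1}^ja_k\big(K^{(k)}-\mathbb EK^{(k)}\big).\tag{19}$$

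**Lemma 5.4.** *Let $j\ge2$ and assume (2), $\limsup I_j<1$ and $\theta x^{j-1/2}\to0$. If $\eta$ is small enough, then $\mathrm{TV}(\mathbb E_SQ_{\nu^S},Q_{\bar\nu})\to0$.*

*Proof.* We use the truncated second moment method of [6, 2]. By (7) and (16), we can fix $\eta$ and $\epsilon>0$ so that $a_jn^{(j)}\le2(1-\epsilon)n\Lambda$ for large $N$. In particular $\theta\to0$. Put $\ell_D=\prod_{f\subset D}\ell_f$ and
$$\Gamma_S=\{\log\ell_D\le(1-\epsilon/2)|D|\Lambda\ \text{ for all }D\subset S\text{ with }|D|>n/4\}.$$
Let $\tilde L=\mathbb E_S[L_S1_{\Gamma_S}]$. It suffices to show that $\bar{\mathbb E}\tilde L\to1$ and $\bar{\mathbb E}\tilde L^2\le1+o(1)$.

For the first moment, note that $a_j|D|^{(j)}\le2(1-\epsilon)|D|\Lambda$ and
$$Q_{\nu^S}(\log\ell_D>u)\le\exp(-(s-1)u)\,\bar{\mathbb E}\ell_D^s.$$
Taking $s=1+\epsilon/4$ in (17) gives $Q_{\nu^S}(\Gamma_S^c)\le2^n\exp(-cn\Lambda)\to0$.

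For the second moment, put $y=1+x_0$. Both $\theta y^{j-1/2}$ and $y\Lambda/n$ tend to zero. Choose $b\to\infty$ so slowly that $b^{j-1}\theta y^{j-1/2}\to0$ and $by\Lambda/n\to0$. We split according to the value of $K$.

*Case 1: $K\le by$.* The piecewise linear extension of $K\mapsto K^{(k)}$ is convex and nondecreasing, with slope at most $(by)^{k-1}$ in this range. By Jensen's inequality, $\mathbb EK^{(k)}$ is at least its value at $x_0$. Hence $\Phi(K)\le\alpha(K-x_0)_+$, where $\alpha=C\theta(by)^{j-1}$ satisfies $\alpha\sqrt y\to0$. By (18), $\mathbb E\exp((K-x_0)/\sqrt y)\le\mathrm e$. By Jensen's inequality again, this case contributes at most $(1+\mathrm e)^{\alpha\sqrt y}=1+o(1)$.

*Case 2: $K=k$ with $by<k\le n/4$.* By (16) and $j\ge2$,
$$\Phi(k)\le a_jk^{(j)}+C\theta k^j/b\le2n\Lambda(k/n)^j\le2\Lambda k^2/n.$$
By (18), the contribution of $k$ is at most $\exp(k\Psi(k))$, where $\Psi(k)=2\Lambda k/n-\log(k/(\mathrm ex_0))$. The function $\Psi$ is convex, with $\Psi(by)\le-\log b+O(1)$ and $\Psi(n/4)=-\Lambda/2+O(1)$. So $\Psi\to-\infty$ uniformly, and this case contributes $o(1)$.

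*Case 3: $K=k>n/4$.* Let $D=S\cap S'$. Apply (8) to the edges not involved in $\ell_D$. This gives
$$\log\bar{\mathbb E}\big[L_SL_{S'}/\ell_D^2\big]\le\Phi(k)-a_j(1-\pi_j)^2k^{(j)}\le\sum_{1\le i<j}a_in^{(i)}+2\pi_ja_jn^{(j)}=o(n\Lambda).$$
The factor $\ell_D$ is independent of those edges and has mean one. Bounding one copy of it by means of $\Gamma_S$, we get
$$\bar{\mathbb E}[L_SL_{S'}1_{\Gamma_S}]\le\exp\{(1-\epsilon/2)k\Lambda+o(n\Lambda)\}.$$
By (18), $\mathbb P(K=k)\le\exp\{-k\Lambda+O(n)\}$. This case therefore contributes $o(1)$ as well. ∎

**Proof of Theorem 3.2.** By (7), $\theta n^{j-1}=O(\log N)$ and $\theta x^j\to0$. In particular $\theta\to0$, so $\theta x^{j-1/2}\to0$. Lemmas 5.3 and 5.4 give $\mathrm{TV}(\mathbb E_S\mathbb P_S,P_{\bar\nu})\to0$. By (8) and (16),
$$1+\chi^2(Q_{\bar\nu}\,\|\,Q_p)\le\exp(C\delta^2x^m/p)\to1.\tag{20}$$
Thus every test satisfies $\gamma_N(T)\ge1-\mathrm{TV}(\mathbb E_S\mathbb P_S,\mathbb P_0)=1-o(1)$. ∎

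**Proof of Theorem 3.3.** (I) Under $H_1$, the mean number of edges increases by $\delta n^{(m)}$. Under either hypothesis, its variance is at most $N^{(m)}p+\delta n^{(m)}$. The assumption says that $\delta n^{(m)}\gg\sqrt{N^{(m)}p}$, and the latter tends to infinity. Chebyshev's inequality finishes the proof.

(II) For $|D|=n$ we have $Y_D=\sum_e|e\cap D|^{(j)}A_e$, a sum with bounded weights. Only $O(n^{j+1}N^{m-j-1})$ of the weights exceed one. So under $H_0$, $Y_D$ has mean $n^{(j)}q$ and variance $(1+o(1))n^{(j)}\sigma^2$, which is much larger than $n\Lambda$. For fixed $\epsilon>0$, Bernstein's inequality gives
$$\mathbb P_0(\mathcal T_1>1+\epsilon)\le\binom Nn\exp\{-(1-o(1))(1+\epsilon)^2n\Lambda\}\to0.$$

Under $\mathbb P_S$, $Y_S$ has mean $n^{(j)}(q+\mu)$ and variance at most $Cn^{(j)}(q+\mu)$. By (7) and the assumption, its standard deviation is $o(n^{(j)}\mu)$. Hence $\mathcal T_1\ge(1-o_P(1))\sqrt{I_j}$, which exceeds $1+\epsilon$ when $\epsilon$ is small. ∎

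**Proof of Theorem 3.4.** In both lower bounds, $\theta=O(\log N)$ and $\theta x\to0$. So Lemma 5.3 and (20) apply, and it remains to show that $\mathrm{TV}(\mathbb E_SQ_{\nu^S},Q_{\bar\nu})\to0$.

(I) Here $x\ge c$, so $a_1\to0$ and $a_1x_0\to0$. By (18) and (19),
$$\bar{\mathbb E}(\mathbb E_SL_S)^2\le\exp\{x_0(\exp(a_1)-1)\}\to1.$$
The upper bound is proved exactly as in Theorem 3.3(I).

(II) One checks that $\rho^*(\beta)=\frac{s\beta-1}{s(s-1)}$ for $s=\min\{2,(1-\sqrt{1-\beta})^{-1}\}$. Choose $\eta$ and $r<\rho^*(\beta)$ with $a_1\le2r\log N$. Then $\omega:=s\beta-1-s(s-1)r>0$. Let $\Gamma_S=\{\ell_i\le N^\beta\text{ for all }i\in S\}$ and $B=\bar{\mathbb E}[\ell_i^21\{\ell_i\le N^\beta\}]$. By (17),
$$Q_{\nu^S}(\Gamma_S^c)\le nN^{-(s-1)\beta}\,\bar{\mathbb E}\ell_i^s\le N^{-\omega+o(1)},\qquad x_0B\le x_0N^{(2-s)\beta}\,\bar{\mathbb E}\ell_i^s\le N^{-\omega+o(1)}.$$
By (8), the vertices of $V\setminus(S\cap S')$ contribute to the second moment a factor at most $\exp(a_1h\pi_1^2)=1+o(1)$. By (18), the truncated second moment is at most $(1+o(1))\mathbb E(1+B)^K\to1$. This proves the lower bound.

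For the upper bound, the statistic increases with the edge set. We may therefore lower $p_1$ so that $\theta=2r\log N$ with $\rho^*(\beta)<r<1$. Let $u=\min(4r,1)$, and let $Z$ count the vertices with $Y_i\ge q+\sigma\sqrt{2u\log N}$.

We use Kolmogorov's exponential bounds [19, Theorem 5.2.2]. A sum of independent Bernoulli variables with variance $\varsigma^2$ exceeds its mean by $t\varsigma$ with probability $\exp\{-(1+o(1))t^2/2\}$ when $1\ll t\ll\varsigma$. So a vertex is counted with probability $\alpha_0=N^{-u+o(1)}$ under $H_0$ or outside $S$. Inside $S$, it is counted with probability $\alpha_1=N^{-(\sqrt u-\sqrt r)^2+o(1)}\gg\alpha_0$.

Expand the $N$ indicators in the orthogonal basis of products of centred edge variables. A nonconstant basis element occurs in at most $m$ of them. Hence $\operatorname{Var}Z\le m(N\alpha_0+n\alpha_1)$ under either hypothesis. The inequality $r>\rho^*(\beta)$ implies
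$$1-\beta-(\sqrt u-\sqrt r)^2>(1-u)/2\ge0.$$
Thus the difference of the means, $n(\alpha_1-\alpha_0)$, is much larger than both standard deviations. ∎

**Proof of Theorem 4.1.** By (7), Lemmas 5.3 and 5.4 apply, so $\mathrm{TV}(\mathbb E_S\mathbb P_S,P_{\bar\nu})\to0$. Relabel the vertices by a uniformly random permutation $\pi$. The mixture of $\mathbb P_S$ over all $n$-subsets of $[N]$ is then within $o(1)$ of the projection of $\mathbb E_\pi Q_{\bar\nu\circ\pi}$.

The average entry of $\bar\nu$ is $\bar p=p+\delta n^{(m)}/N^{(m)}\sim p$, which lies in $\mathcal C_0$. Put $u=\bar\nu-\bar p$. By (8),
$$1+\chi^2(\mathbb E_\pi Q_{\bar\nu\circ\pi}\,\|\,Q_{\bar p})\le\mathbb E_\pi\exp F(\pi),\qquad F(\pi)=\sum_e\frac{u_eu_{\pi e}}{\bar p(1-\bar p)}.$$
We have $\mathbb EF=0$, and a transposition changes $F$ by at most $D=CN^{m-1}\|u\|_\infty^2/p$. Revealing $\pi$ one value at a time, the Azuma–Hoeffding bound gives $\mathbb E\exp F\le\exp(ND^2/2)$. By (16),
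$$\sqrt N\,D\le C\,\frac{\delta^2}p\,x^{m-1/2}\,\frac nN\to0.$$
So the uniform mixture of alternatives is within $o(1)$ of the null law $P_{\bar p}$. ∎

**Proof of Theorem 4.2.** The null estimates below hold along any sequence of rates in $\mathcal C_0$, with $q$ and $\sigma$ computed at that rate. They are therefore uniform over $\mathcal C_0$.

(I) The plug-in value $\hat q$ is the average of the $Y_f$, and $|\hat\sigma^2-\sigma^2|\le|\hat q-q|$. Under the null, $\hat q-q=O_P(\sqrt{q/N^j})$. The proof of Theorem 3.3 then gives $\hat{\mathcal T}_1\le1+o_P(1)$.

Under $\mathbb P_S$, $\hat q-q$ has mean $\mu n^{(j)}/N^{(j)}$ and variance at most $C(q+\mu)/N^j$, so it is $o_P(\mu)$. The numerator of $\hat{\mathcal T}_1$ is thus at least $(1-o_P(1))n^{(j)}\mu$. Also $n^{(j)}\mu\ge\sigma\sqrt{n^{(j)}n\Lambda}\gg n\Lambda$. Therefore
$$\hat{\mathcal T}_1^{-2}\le(1+o_P(1))\,\frac{2n\Lambda\,(\sigma^2+o_P(\mu))}{n^{(j)}\mu^2}=I_j^{-1}+o_P(1).$$
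A critical value $1+\epsilon$ with $\epsilon$ small separates the hypotheses.

(II) We treat the null as the case $\delta=0$. Put
$$d_0=(N-1)^{(m-1)}p,\qquad\alpha=(n-1)^{(m-1)}\delta,\qquad\bar d=\mathbb E\hat d=d_0+n\alpha/N,\qquad\bar p=\mathbb E\hat p.$$
The centred degree vector $(d_i-\hat d)_i$ equals $z+\xi$, where
$$z_i=\alpha\Big(1\{i\in S\}-\frac nN\Big),\qquad\xi=\sum_e(A_e-\mathbb EA_e)\Big(\partial_1\mathbf 1_e-\frac mN\Big).$$

The covariance matrix $\Sigma$ of $d$ has nonnegative entries, and its $i$th row sums to at most $m\,\mathbb Ed_i$. Consequently,
$$\operatorname{Var}\langle z,\xi\rangle\le m(d_0+\alpha)\|z\|^2,\qquad\operatorname{Var}\|\xi\|^2\le2\|\Sigma\|_F^2+CN\bar d\le C(N\bar d^2+n\alpha^2).$$
Furthermore,
$$\mathbb E\|\xi\|^2=m\Big(1-\frac mN\Big)\sum_e\operatorname{Var}A_e=(N-m)\bar d(1-\bar p)+O(\delta^2n^m).$$
Replacing $(\bar d,\bar p)$ by $(\hat d,\hat p)$ changes the right side by $O_P(\sqrt{N\bar d})$. The numerator of $\mathcal T_2$ is therefore
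$$\|z\|^2+O(\delta^2n^m)+O_P\big(\sqrt N\,\bar d+\sqrt{d_0+\alpha}\,\|z\|\big),$$
and its denominator is $(1+o_P(1))\sqrt N\,\bar d$. Under the null, this gives $\mathcal T_2=O_P(1)$.

Under the alternative, $\|z\|^2\sim n\alpha^2$ and
$$\frac{n\alpha^2}{\sqrt N\,d_0}\asymp\frac{\delta^2}p\,x^{m-1/2}\to\infty.$$
Since $j\ge2$, (2) gives $d_0\ge N$, and so $\alpha\to\infty$. It follows that $\delta^2n^m$, $\sqrt N\,\bar d$ and $d_0+\alpha$ are all $o(n\alpha^2)$. Hence $\mathcal T_2\to\infty$ in probability, and slowly diverging critical values give a powerful test. ∎
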